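# On the Sum-Rate Gain of Hierarchical Covering in $K$-Receiver Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Xie and Wu proposed an inner bound for the $K$-receiver discrete memoryless broadcast channel (DM-BC) with private messages. It assigns a codebook to every set of receivers and bins these codebooks level by level through a hierarchical covering lemma. They left for future work a channel on which it strictly improves the earlier bounds. For every sufficiently large $K$, we construct a channel on which its sum rate is at least $\ln K/(400\ln\ln K)$ times the best sum rate of the same scheme with binning confined to the private codebooks. This restricted scheme includes both Marton's coding with one cloud center and superposition coding with arbitrary rate splitting, so both are beaten at once by an unbounded factor. On the same channel, hierarchical covering attains at least $1/40$ of the sum capacity. Since the gain never exceeds $1+\ln K$, the construction is optimal up to a factor $O(\log\log K)$. All comparisons are between single-letter bounds with arbitrary finite auxiliary alphabets, and the channel alphabets grow with $K$.

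## I. Introduction

The classical inner bounds for the DM-BC rest on two devices: superposition, due to Cover [1], and binning, due to Marton [2]. For two receivers, neither can be dropped. Independent auxiliaries lose sum rate on the Blackwell channel (see the discussion in [3]), and Marton's region can shrink when its cloud center is removed [4]. Even together, the two devices need not reach capacity. This was shown for three receivers by Padakandla and Pradhan [5] and for two receivers by Huang, Liu and Liu [6].

For $K$ receivers, each device has a natural extension. The multivariate covering lemma [7] gives Marton's coding with one cloud center and $K$ binned private codebooks. Superposition coding extends to one codebook for each set of receivers, provided the auxiliaries obey a Markov factorization [8, Thm. 1].

Tang, Xie and Wu [9] combined the two. Their hierarchical covering lemma allows binning at every level, and hence arbitrary dependence among the auxiliaries. A related general scheme appears in [8, Thm. 3], and binning of intermediate codebooks was used earlier for three receivers with degraded message sets [10]. Remark 1 of [9] observes that the new region contains both extensions, and defers an example of strict improvement.

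This paper gives such an example and nearly determines how large the improvement can be. We compare the scheme of [9] with a competitor that includes both extensions: it may use all $2^K-1$ codebooks, but it may bin only the $K$ private ones. The largest ratio between the two sum rates is $\Omega(\log K/\log\log K)$ and $O(\log K)$. To our knowledge, no private-message channel separating the scheme from both extensions at once has been published.

The construction has two difficulties to overcome. First, common codebooks must be needed at many levels. We place clusters of receivers on the leaves of trees, and make the data at each depth nearly useless to a receiver that does not know the data above it. Second, those common codebooks must need binning. A hash of the earlier data does not force this, because the transmitter can hold a short hash constant at little cost. We therefore use a separate hash for every *pair* of clusters. Without binning, only a bounded number of independently coded clusters can, on average, both vary their data widely and predict their hashes. With binning, all clusters learn their hashes at negligible cost.

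Several ingredients have precedents. A common codeword heard by two groups on different occasions is in the spirit of the product channels of [11]. Our hash is a random two-source extractor, analyzed by the flat-source argument of Chor and Goldreich [12]. Inequality (11) is a distribution-dependent Pinsker inequality of the kind studied in [13]. We prove the versions that we need.

### A. Notations

Logarithms are natural, and all random variables (RVs) are finite. We write $[m]=\{1,\dots,m\}$, $\mathcal K=[K]$ and $h_m=\sum_{j=1}^m 1/j$. The norm $\|\cdot\|$ is Euclidean.

Let $\mathbb A$ be the family of nonempty subsets of $\mathcal K$. Its subfamilies $\mathbb A(k)$, $\mathbb A^l$ and $\mathbb A^{l:K}$ consist of the sets that contain $k$, have size $l$, and have size at least $l$, respectively. A set is *common* if its size is at least two. An *up-set* is a family closed under taking supersets.

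For a family $\mathbb G$, let $U(\mathbb G)=(U_S:S\in\mathbb G)$. We write $U_{\uparrow S}=(U_{S'}:S'\supsetneq S)$ and $U_k=U_{\{k\}}$.

## II. Channel Model

A $K$-receiver DM-BC is a transition pmf $p(y_1,\dots,y_K|x)$ on finite alphabets, used memorylessly and without feedback. Receiver $k$ wants a uniform message of rate $R_k$, and the messages are independent. The sum capacity $\mathsf C$ is the supremum of $\sum_kR_k$ over rate tuples achievable with vanishing average error probability. Fano's inequality gives $\mathsf C\le\ln|\mathcal X|$.

Throughout, auxiliary RVs are conditionally independent of the outputs given $X$.

## III. Preliminary

The scheme of [9] is specified by a pmf $p(u(\mathbb A),x)$, message rates $\mathbf R_S\ge0$ and binning rates $r_S\ge0$, with $r_{\mathcal K}=0$. The rate $\mathbf R_S$ may be divided freely among the members of $S$, so the sum rate is $\sum_S\mathbf R_S$. With the vanishing slack terms omitted, there are two sets of conditions.

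*Covering.* For $1\le l<K$ and every $\mathbb J\subseteq\mathbb A^l$,

$$\sum_{S\in\mathbb J}r_S\ \ge\ \sum_{S\in\mathbb J}H(U_S|U_{\uparrow S})-H\big(U(\mathbb J)\,\big|\,U(\mathbb A^{l+1:K})\big).\tag{1}$$

*Packing.* For every $k$ and every $\mathbb B\subseteq\mathbb A(k)$ that is closed under taking subsets containing $k$,

$$\sum_{S\in\mathbb B}(\mathbf R_S+r_S)\ \le\ \sum_{S\in\mathbb B}H(U_S|U_{\uparrow S})-H\big(U(\mathbb B)\,\big|\,Y_k,U(\mathbb A(k)\setminus\mathbb B)\big).\tag{2}$$

In [9], $X$ is a function of the auxiliaries. Allowing a random $X$ adds nothing, since adjoining an independent seed to $U_{\mathcal K}$ preserves (1) and (2).

Let $\mathsf S_{\rm hier}$ be the supremum of the sum rate under (1) and (2). Let $\mathsf S_{\rm priv}$ be the supremum under the further restriction that $r_S=0$ for all common $S$. We call this restriction *private binning*.

Private binning forces a Markov structure on $V=U(\mathbb A^{2:K})$. Summing (1) with $\mathbb J=\mathbb A^l$ over $l\ge2$ gives

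$$\sum_{|S|\ge2}H(U_S|U_{\uparrow S})-H(V)\le0.$$

The left side is the divergence between $p(v)$ and $\prod_{|S|\ge2}p(u_S|u_{\uparrow S})$, so these pmfs coincide. Summing out the remaining variables, smallest sets first, shows that every up-set $\mathbb G$ of common sets satisfies

$$H(U(\mathbb G))=\sum_{S\in\mathbb G}H(U_S|U_{\uparrow S}).\tag{3}$$

Consequently, any two such up-sets satisfy

$$I\big(U(\mathbb G);U(\mathbb G')\,\big|\,U(\mathbb G\cap\mathbb G')\big)=0.\tag{4}$$

We need two more elementary facts. First, for any pmf, (2) follows from

$$\mathbf R_S+r_S\le I(U_S;Y_k|U_{\uparrow S})\qquad\text{for all }S\text{ and all }k\in S.\tag{5}$$

Indeed, the chain rule, applied to larger sets first, bounds the last entropy in (2) by $\sum_{S\in\mathbb B}H(U_S|Y_k,U_{\uparrow S})$.

Second, let $T_j$ be a uniformly random $j$-element subset of $[m]$. For every nonempty $E\subseteq[m]$,

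$$\sum_{j=1}^m\frac1j\Pr\{|T_j\cap E|=1\}=1.\tag{6}$$

This holds because the $j$th term is the probability that a random ordering of $[m]$ first meets $E$ at position $j$.

## IV. Main Results

**Theorem 1.** For every sufficiently large $K$, there is a $K$-receiver DM-BC with $\mathsf S_{\rm priv}>0$ on which

$$\mathsf S_{\rm hier}\ \ge\ \frac{\ln K}{400\ln\ln K}\,\mathsf S_{\rm priv}\qquad\text{and}\qquad \mathsf S_{\rm hier}\ \ge\ \frac{\mathsf C}{40}.$$

*Proof.* Let $L$ be the largest integer with $L^{4L+2}\le K$, and put $m=L^2$ and $B=L^4$. For large $K$ we have $L\ge\ln K/(5\ln\ln K)$.

Section V constructs a channel with $\ln|\mathcal X|\le mLB$ and shows that $\mathsf S_{\rm hier}\ge mLB/40$. Section VI shows that $\mathsf S_{\rm priv}\le2mB$. The ratio is therefore at least $L/80$. Serving a single receiver already gives a positive rate. ∎

An averaging argument shows that little more is possible. Define

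$$\mathsf S_0=\sup\Big[H(U_k:k\in T)-\sum_{k\in T}H(U_k|Y_k)\Big],$$

where the supremum is over $T\subseteq\mathcal K$ and all pmfs. This is Marton's sum rate without a cloud center.

**Proposition 1.** On every $K$-receiver DM-BC, $\mathsf S_0\le\mathsf S_{\rm priv}\le\mathsf S_{\rm hier}\le h_K\mathsf S_0$.

*Proof.* See Appendix A. ∎

**Corollary 1.** For sufficiently large $K$, the supremum of $\mathsf S_{\rm hier}/\mathsf S_{\rm priv}$ over $K$-receiver DM-BCs with $\mathsf S_{\rm priv}>0$ lies between $\ln K/(400\ln\ln K)$ and $1+\ln K$. The same bounds hold if $\mathsf S_{\rm priv}$ is replaced by the larger of the following two sum rates:

- that of Marton's coding with one cloud center;
- that of superposition coding with rate splitting, as in [8, Thm. 1].

*Proof.* It suffices to show that this maximum lies between $\mathsf S_0$ and $\mathsf S_{\rm priv}$.

Marton's coding uses only the set $\mathcal K$ and the singletons. It is thus a private-binning scheme, and it attains $\mathsf S_0$ by the first part of Appendix A.

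For superposition coding, place the time-sharing variable in $U_{\mathcal K}$. The pmf then factors as $\prod_Sp(u_S|u_{\uparrow S})$, so (1) holds with all $r_S=0$. The right side of (2) becomes $I(U(\mathbb B);Y_k|U(\mathbb A(k)\setminus\mathbb B))$. The conditions of [8, Thm. 1] imply these inequalities for every superposition order allowed there. ∎

**Remark 1 (The closed form).** Each inequality in Theorem 1 of [9] follows by adding instances of (1) and (2). The rates we construct therefore lie in that closed-form region. Appendix A uses only its inequalities for the sum of all $K$ rates. Hence the results above also hold with $\mathsf S_{\rm hier}$ replaced by the closed-form sum rate, with $\mathsf S_{\rm priv}$ defined as before.

**Remark 2 (The amount of binning).** In our scheme, $\sum_Sr_S$ is only an $O(L^{-2}\ln L)$ fraction of the sum rate. A vanishing proportion of binning in the common codebooks thus achieves what no amount of private binning can.

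## V. Channel and Achievable Coding Scheme for Theorem 1

From now on $L$ is sufficiently large, and

$$m=L^2,\qquad B=L^4,\qquad N=2^B,\qquad \theta=4m\ln m.$$

Note that $L\theta=o(B)$.

### A. The channel

*1) Input.* Let $\Omega$ be the set of vectors in $\{-1,0,1\}^{\mathbb Z_B}$ with exactly one zero, so that $|\Omega|=B2^{B-1}$. The input is an arbitrary array

$$x=(w_{a,i}:a\in[m],\ i\in[L]),\qquad w_{a,i}\in\Omega.$$

In particular, $\ln|\mathcal X|\le mLB$. We call $a$ the *cluster* and $i$ the *depth*.

For $0\le i<L$, define the *prefix* $\sigma_{a,i}=(w_{a,1},\dots,w_{a,i})$. Let $\mathcal P$ be the set of words over $\Omega$ of length less than $L$.

*2) Keys.* Fix a function $F$ as in the following lemma, which is proved in Appendix B.

**Lemma 1.** There is a function $F:\mathcal P\times\mathcal P\to[m^4]$ with the following property. Let $\mu$ and $\nu$ be nonnegative functions on $\mathcal P\times[m^4]$ and $\mathcal P$, respectively. If each has total mass at most $1$ and all values at most $1/N$, then

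$$\sum_{\sigma,\sigma'}\mu\big(\sigma,F(\sigma,\sigma')\big)\,\nu(\sigma')\le\frac2{m^4}.$$

For $0\le i<L$, define the *tag* and the *key*

$$\tau_{a,i}=\big(F(\sigma_{a,i},\sigma_{a',i}):a'\in[m]\big),\qquad z_{a,i}=(\sigma_{a,i},\tau_{a,i}).$$

A tag takes at most $e^\theta$ values. Keys lie in $\mathcal Z=\mathcal P\times[m^4]^m$, and $z_{a,0}$ is constant.

*3) Outputs.* Cluster $a$ has a receiver $k=(a,t)$ for each $t\in\mathbb Z_B^L$. This accounts for $mB^L=L^{4L+2}$ receivers. Any remaining receivers have constant outputs and belong to no cluster.

For $k=(a,t)$, let $i$ be the first depth with $w_{a,i}(t_i)\ne0$. Define the *signal*

$$\mathbf s_k(x)=w_{a,i}(t_i)\,\mathbf e_{z_{a,i-1}}\in\mathbb R^{\mathcal Z},$$

where $\mathbf e_z$ is a standard basis vector. If there is no such depth, put $\mathbf s_k(x)=0$. The outputs are conditionally independent given $x$, with

$$p(y_k|x)=2^{-|\mathcal Z|}\Big(1+\tfrac13\langle\mathbf s_k(x),y_k\rangle\Big),\qquad y_k\in\{-1,1\}^{\mathcal Z}.\tag{7}$$

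Thus the coordinate named by the key carries one data sign through a binary symmetric channel with crossover probability $1/3$. Every other coordinate is independent noise. For a receiver that knows the key, the output carries

$$I_0=\tfrac53\ln2-\ln3>0.056$$

nats about a uniform sign.

### B. Coding scheme

*1) Input distribution.* Let $X$ be uniform, and let $q_{a,i}\in\mathbb Z_B$ be the position of the zero of $w_{a,i}$. Let $O$ be independent of $X$ and uniform on $\mathbb Z_B\setminus\{0\}$. Set

$$U_{\mathcal K}=Q=\big((q_{a,i})_{a,i},O\big),\qquad \mathbf R_{\mathcal K}=0.$$

Given $Q$, the nonzero entries of $X$ are independent uniform signs.

*2) Codebooks.* For each cluster $a$, depth $i$, word $p\in\mathbb Z_B^{i-1}$ and two-element set $\{b,c\}\subseteq\mathbb Z_B$, we use the receiver set

$$S(a,p,\{b,c\})=\{(a,t):(t_1,\dots,t_{i-1})=p,\ t_i\in\{b,c\}\}.$$

It is the union of two sibling subtrees and has size $2B^{L-i}$. These sets are distinct, and their sizes determine their depths. Apart from these sets and $\mathcal K$, all sets have constant auxiliaries and zero rates.

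Call $S=S(a,p,\{b,c\})$ *active* if $(q_{a,1},\dots,q_{a,i-1})=p$ and $q_{a,i}\in\{b,c\}$. This event is determined by $Q$ and has probability $2B^{-i}$.

The auxiliary $U_S=(D_S,G_S)$ has a data part and a tag part. Both are blank when $S$ is inactive. When $S$ is active, name the pair so that $q_{a,i}=b$, and set

$$D_S=w_{a,i}(c),\qquad G_S=\begin{cases}\tau_{a,i}&\text{if }c=b+O\text{ and }i<L,\\ \text{blank}&\text{otherwise.}\end{cases}$$

Together with $Q$, the $B-1$ active auxiliaries of cluster $a$ at depth $i$ determine $w_{a,i}$ and, if $i<L$, the tag $\tau_{a,i}$. In particular, $X$ is a function of the auxiliaries.

*3) Rate splitting.* For each of these sets at depth $i$, choose

$$r_S=\frac{2B^{-i}\theta}{B-1},\qquad \mathbf R_S=B^{-i}I_0-r_S.$$

Then $\mathbf R_S>0$ for large $L$. The tag part is nonblank with probability at most $2B^{-i}/(B-1)$, so $H(G_S|Q)\le r_S$.

*4) Covering conditions.* Constant auxiliaries contribute nothing to (1), so let $\mathbb J$ consist of our sets at one depth $i$. The auxiliaries of all larger sets are functions of $Q$ and the signs at depths less than $i$. Given these, the nonblank $D_S$ with $S\in\mathbb J$ are independent uniform signs. The last entropy in (1) is therefore at least $\sum_{S\in\mathbb J}H(D_S|Q)$. Since

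$$H(U_S|U_{\uparrow S})\le H(D_S|Q)+H(G_S|Q)\le H(D_S|Q)+r_S,$$

condition (1) holds.

*5) Packing conditions.* Take $k=(a,t)\in S=S(a,p,\{b,c\})$, say with $t_i=c$. Consider the event

$$(q_{a,1},\dots,q_{a,i})=(p,b),$$

which is determined by $Q$ and has probability $B^{-i}$.

On this event, every active set of cluster $a$ at a smaller depth strictly contains $S$. Hence $U_{\uparrow S}$ determines $z_{a,i-1}$. Moreover, $\mathbf s_k=D_S\mathbf e_{z_{a,i-1}}$, and $D_S$ is uniform given $U_{\uparrow S}$. It follows that

$$I(U_S;Y_k|U_{\uparrow S})\ge B^{-i}I_0=\mathbf R_S+r_S.$$

Thus (5) holds, and so does (2).

*6) Sum rate.* Each cluster has $B^{i-1}\binom B2$ sets at depth $i$. Therefore

$$\mathsf S_{\rm hier}\ \ge\ mL\Big(\frac{(B-1)I_0}{2}-\theta\Big)\ \ge\ \frac{mLB}{40}.$$

The total binning rate is $mL\theta$.

## VI. Upper Bound for Private Binning

We bound the contributions of private and common codebooks separately, and then combine them through (1) and (2).

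### A. Heavy and light keys

For any input pmf and any auxiliary $U$,

$$I(U;Y_k)\le\tfrac16\,\mathrm E\big\|\mathrm E[\mathbf s_k|U]-\mathrm E\mathbf s_k\big\|^2.\tag{8}$$

To see this, bound relative entropy by $\chi^2$-divergence. By (7), the density of $Y_k$ with respect to the uniform pmf is at least $2/3$. The coordinates of $y_k$ are orthonormal under the uniform pmf, so the constant is $\frac32\cdot\frac19=\frac16$.

Fix an input pmf and a cluster $a$. A word $\sigma\in\mathcal P$ of length $i$ is *heavy* if $\Pr\{\sigma_{a,i}=\sigma\}>1/N$, and *light* otherwise. A key is heavy or light according to its prefix. Splitting the coordinates accordingly gives an orthogonal decomposition $\mathbf s_k=\mathbf s_k^{\rm h}+\mathbf s_k^{\ell}$.

The heavy prefixes of any input form an initial segment. Let $i^*\le L-1$ be the length of the last one, and define

$$J_a=\big(w_{a,1},\dots,w_{a,i^*+1},\ (\tau_{a,i})_{i<L}\big),\qquad X_a=\big(w_{a,1},\dots,w_{a,L},\ (\tau_{a,i})_{i<L}\big).$$

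For every receiver $k$ in cluster $a$, the vector $\mathbf s_k^{\rm h}$ is a function of $J_a$, and $\mathbf s_k$ is a function of $X_a$. There are at most $LN$ heavy words, so

$$H(J_a)\le\ln(LN|\Omega|)+L\theta\le2B,\qquad H(X_a)\le L\ln|\Omega|+L\theta\le LB.\tag{9}$$

Since $\|\mathbf s_k^{\rm h}\|\le1$, Pinsker's inequality gives, for any auxiliaries $U$ and $U'$,

$$\mathrm E\big\|\mathrm E[\mathbf s_k^{\rm h}|U,U']-\mathrm E[\mathbf s_k^{\rm h}|U']\big\|^2\le2I(U;J_a|U').\tag{10}$$

The light coordinates satisfy

$$\mathrm E\big\|\mathrm E[\mathbf s_k^{\ell}|U]-\mathrm E\mathbf s_k^{\ell}\big\|^2\le\frac4B\,I(U;X_a).\tag{11}$$

To prove (11), take $0<\mu\le1/N$ and $0\le f\le1$. Taylor's formula gives

$$f\ln\frac f\mu-f+\mu=(f-\mu)^2\int_0^1\frac{(1-u)\,du}{\mu+u(f-\mu)}\ \ge\ \frac B2(f-\mu)^2.$$

Here the denominator is at most $1/N+u$, so the integral is at least $\ln N-1\ge B/2$.

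The divergence between the posterior and prior pmfs of $\mathbf s_k$ is a sum of nonnegative terms $f\ln(f/\mu)-f+\mu$, one for each atom. For light $z$, both atoms $\pm\mathbf e_z$ have prior probability at most $1/N$. If their probabilities change by $\delta_+$ and $\delta_-$, then coordinate $z$ of the mean changes by $\delta_+-\delta_-$, whose square is at most $2(\delta_+^2+\delta_-^2)$. Summing over light $z$, averaging over $U$ and using $I(U;\mathbf s_k)\le I(U;X_a)$ proves (11).

### B. Private codebooks

**Lemma 2.** For any input pmf, any cluster $a$ and arbitrarily dependent auxiliaries $(U_k:k\in a)$,

$$H(U_k:k\in a)-\sum_{k\in a}H(U_k|Y_k)\le\tfrac23(B+L).$$

*Proof.* Put $\Gamma=\sum_{k\in a}H(U_k)-H(U_k:k\in a)\ge0$. The left side equals $\sum_{k\in a}I(U_k;Y_k)-\Gamma$.

For any RV $A$, subadditivity of conditional entropy gives $\sum_{k\in a}I(U_k;A)\le\Gamma+H(A)$. Apply this with $A=J_a$ and $A=X_a$. Then (8)–(11) yield

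$$\sum_{k\in a}I(U_k;Y_k)\le\frac13(\Gamma+2B)+\frac2{3B}(\Gamma+LB)\le\Gamma+\frac23(B+L).\qquad∎$$

### C. Common codebooks

Fix an ordering of the receivers within each cluster. Given auxiliaries $V_k$, let $V_{<k}$ collect those of the earlier receivers in the cluster of $k$. Let $V^a=(V_k:k\in a)$.

**Lemma 3.** Let $T\subseteq[m]$, and suppose that the tuples $V^a$, $a\in T$, are pairwise independent. Then, however $X$ depends on them,

$$\sum_{a\in T}\sum_{k\in a}I(V_k;Y_k|V_{<k})\le\frac23B|T|+\frac12BL.$$

*Proof.* For a function $g$ of the input, write

$$\Delta_kg=\mathrm E[g|V_{<k},V_k]-\mathrm E[g|V_{<k}].$$

Applying (8) conditionally on $V_{<k}$ gives

$$I(V_k;Y_k|V_{<k})\le\tfrac16\mathrm E\|\Delta_k\mathbf s_k^{\rm h}\|^2+\tfrac16\mathrm E\|\Delta_k\mathbf s_k^{\ell}\|^2.\tag{12}$$

Heavy and light still refer to the unconditional input pmf. By (9), (10) and the chain rule,

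$$\sum_{k\in a}\mathrm E\|\Delta_k\mathbf s_k^{\rm h}\|^2\le2H(J_a)\le4B.\tag{13}$$

For the light part, take a key $z$ whose prefix has length $i$, and define

$$\varphi_{z,b}=\mathbf 1\{z_{a,i}=z\}\,w_{a,i+1}(b),\qquad f_a(z)=\Pr\{z_{a,i}=z\,|\,V^a\}.$$

Coordinate $z$ of $\mathbf s_{(a,t)}$ equals $\varphi_{z,t_{i+1}}$ if the zeros in the prefix of $z$ are at $t_1,\dots,t_i$. Otherwise it vanishes identically. Orthogonality of martingale increments therefore gives

$$\sum_{k\in a}\mathrm E(\Delta_k\mathbf s_k(z))^2\le\sum_{b\in\mathbb Z_B}\sum_{k\in a}\mathrm E(\Delta_k\varphi_{z,b})^2\le\sum_{b\in\mathbb Z_B}\mathrm E\big(\mathrm E[\varphi_{z,b}|V^a]\big)^2\le B\,\mathrm Ef_a(z)^2.$$

Summing over light keys, we obtain

$$\sum_{k\in a}\mathrm E\|\Delta_k\mathbf s_k^{\ell}\|^2\le B\sum_{i=0}^{L-1}\alpha_{a,i},\qquad \alpha_{a,i}=\mathrm E\big[f_a(z_{a,i})\mathbf 1\{\sigma_{a,i}\text{ is light}\}\big].\tag{14}$$

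We claim that for every $i$,

$$\sum_{a\in T}\alpha_{a,i}\le3.\tag{15}$$

Let $\mathcal E_a$ be the event that $\sigma_{a,i}$ is light and $f_a(z_{a,i})\ge1/m$. Then $\alpha_{a,i}\le1/m+\Pr(\mathcal E_a)$.

For distinct $a,a'\in T$, entry $a'$ of $\tau_{a,i}$ is $F(\sigma_{a,i},\sigma_{a',i})$. Hence

$$\mathbf 1_{\mathcal E_a\cap\mathcal E_{a'}}\le m^2\sum_{\sigma,\sigma'}\Pr\{\sigma_{a,i}=\sigma,\ \tau_{a,i}(a')=F(\sigma,\sigma')\,|\,V^a\}\,\Pr\{\sigma_{a',i}=\sigma'\,|\,V^{a'}\},$$

where $\sigma$ and $\sigma'$ range over the words of length $i$ that are light for $a$ and $a'$, respectively. Indeed, on $\mathcal E_a\cap\mathcal E_{a'}$, the term for the two actual prefixes is at least $m^{-2}$.

Since $V^a$ and $V^{a'}$ are independent, the expectation of each term factors. The resulting sum has the form treated in Lemma 1, with

$$\mu(\sigma,c)=\Pr\{\sigma_{a,i}=\sigma,\ \tau_{a,i}(a')=c\},\qquad \nu(\sigma')=\Pr\{\sigma_{a',i}=\sigma'\}$$

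on light words and zero elsewhere. Thus $\Pr(\mathcal E_a\cap\mathcal E_{a'})\le2/m^2$.

Using $j\le1+\binom j2$ for the number $j$ of events that occur, we get

$$\sum_{a\in T}\Pr(\mathcal E_a)\le1+\binom m2\frac2{m^2}\le2.$$

This proves (15). Substituting (13)–(15) into (12) proves the lemma. ∎

### D. Combining the rate conditions

Consider any private-binning solution of (1) and (2). Let $V$ be the tuple of all common auxiliaries, and let $V_k$ consist of those whose sets contain $k$. A codebook may serve several clusters, so Lemma 3 does not apply directly. We handle such codebooks by conditioning and averaging.

Let $\mathbb G$ be an up-set of common sets, and apply (2) with $\mathbb B=\mathbb A(k)\setminus\mathbb G$. By (3), the sum of entropies on its right side equals

$$H(V_k|U(\mathbb G))+H(U_k|V_k).$$

The subtracted entropy is at least $H(V_k|Y_k,U(\mathbb G))+H(U_k|Y_k,V)$. Therefore

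$$r_{\{k\}}+\sum_{S\in\mathbb A(k)\setminus\mathbb G}\mathbf R_S\le I(V_k;Y_k|U(\mathbb G))+H(U_k|V_k)-H(U_k|Y_k,V).\tag{16}$$

Condition (1), applied to the singletons of cluster $a$, gives

$$\sum_{k\in a}r_{\{k\}}\ge\sum_{k\in a}H(U_k|V_k)-H\big((U_k)_{k\in a}\,\big|\,V\big).\tag{17}$$

Fix $T\subseteq[m]$. Let $\mathbb W$ be the up-set of sets that meet at least two clusters of $T$, and put $W=U(\mathbb W)$. By (4), the tuples $V^a$, $a\in T$, are pairwise independent given $W$.

For each receiver $k$ in a cluster $a\in T$, apply (16) with $\mathbb G$ consisting of $\mathbb W$ and the common sets that contain an earlier receiver of $a$. Add these inequalities and use (17). Every set that meets exactly one cluster of $T$ is counted once. Writing $\rho(T)$ for the total rate of these sets, we find

$$\rho(T)\le\sum_{a\in T}\sum_{k\in a}I(V_k;Y_k|W,V_{<k})+\sum_{a\in T}\Big[H\big((U_k)_{k\in a}\,\big|\,V\big)-\sum_{k\in a}H(U_k|Y_k,V)\Big].$$

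Apply Lemma 3 for each value of $W$, and Lemma 2 for each value of $V$. This gives

$$\rho(T)\le|T|\Big(\frac43B+\frac23L\Big)+\frac12BL.$$

A set that meets no cluster has zero rate. Indeed, it contains a receiver $k$ with constant output, and by (3) the right side of (2) is then zero for $\mathbb B=\mathbb A(k)$.

For every other set $S$, apply (6) with $E$ equal to the collection of clusters that $S$ meets. We conclude that

$$\sum_S\mathbf R_S=\sum_{j=1}^m\frac{\mathrm E\rho(T_j)}j\le m\Big(\frac43B+\frac23L\Big)+\frac12BLh_m\le2mB.$$

The last step uses $L=o(B)$ and $Lh_m=o(m)$. Hence $\mathsf S_{\rm priv}\le2mB$, which completes the proof of Theorem 1.

## VII. Conclusion

For large $K$, binning the common codebooks can multiply the single-letter sum rate of exhaustive message splitting by $\Omega(\log K/\log\log K)$, and never by more than $1+\ln K$. This supplies the separation from both earlier inner bounds that was left open in [9]. Our channel has very large alphabets and gives no conclusion for small $K$. We have not determined whether the factor $\log\log K$ can be removed.

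## Appendix A: Proof of Proposition 1

For a fixed pmf, choose $T$ to maximize the expression defining $\mathsf S_0$. Removing one element cannot increase that expression, so

$$I(U_k;Y_k)\ge I\big(U_k;(U_j)_{j\in T\setminus\{k\}}\big)\qquad(k\in T).$$

For $k\in T$, set

$$r_{\{k\}}=I\big(U_k;(U_j)_{j\in T,\,j<k}\big),\qquad \mathbf R_{\{k\}}=I(U_k;Y_k)-r_{\{k\}}\ge0.$$

Make all other auxiliaries constant and all other rates zero. Then (5) holds, (1) follows from the chain rule, and the sum rate equals the chosen expression. Thus $\mathsf S_0\le\mathsf S_{\rm priv}$. The middle inequality of the proposition is immediate.

For the last inequality, put $A_k=U(\mathbb A(k))$ and $A_T=(A_k:k\in T)$. For $k\in T$, let $C_{k,T}$ collect the auxiliaries whose sets contain both $k$ and another member of $T$.

Fix an ordering $\pi$ of $\mathcal K$, and let $T_j=\{\pi_1,\dots,\pi_j\}$. For each $j$, apply (2) at receiver $\pi_j$ to the sets whose first member is $\pi_j$. Add these inequalities and subtract (1) for every full level. The chain rule gives

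$$\sum_S\mathbf R_S\le\sum_{j=1}^K\Big[H(A_{\pi_j}|A_{T_{j-1}})-H(A_{\pi_j}|Y_{\pi_j},C_{\pi_j,T_j})\Big].$$

Now let $\pi$ be uniformly random. Given $T_j=T$, the mean of the $j$th term is

$$\frac1j\sum_{k\in T}\Big[H(A_k|A_{T\setminus\{k\}})-H(A_k|Y_k,C_{k,T})\Big].$$

Let $W$ collect the auxiliaries whose sets contain at least two members of $T$. For each $k\in T$, the tuple $C_{k,T}$ is part of $W$, and $W$ is part of $A_{T\setminus\{k\}}$. The mean is therefore at most

$$\frac1j\Big[H(A_T|W)-\sum_{k\in T}H(A_k|Y_k,W)\Big]\le\frac{\mathsf S_0}j,$$

where the last step applies the definition of $\mathsf S_0$ for each value of $W$. Summing over $j$ completes the proof. ∎

## Appendix B: Proof of Lemma 1

The sum is bilinear in $(\mu,\nu)$, so it suffices to consider extreme points. These are $\mu=N^{-1}\mathbf 1_A$ and $\nu=N^{-1}\mathbf 1_{A'}$ with $|A|,|A'|\le N$.

Choose the values of $F$ independently and uniformly. For fixed $A$ and $A'$, the count

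$$Z=\sum_{\sigma\in\mathcal P}\sum_{\sigma'\in A'}\mathbf 1\{(\sigma,F(\sigma,\sigma'))\in A\}$$

is a sum of independent indicators. Its mean is $|A||A'|/m^4$, which is at most $\lambda=N^2/m^4$. Hence $\mathrm E\,2^Z\le e^\lambda$, and

$$\Pr\{Z>2\lambda\}\le(e/4)^\lambda.$$

The number of pairs $(A,A')$ is at most $(|\mathcal P|m^4+1)^{2N}\le e^{4NLB}$. Since

$$\frac{\lambda}{NLB}=\frac{2^{L^4}}{L^{13}}\longrightarrow\infty,$$

the union bound is less than one for large $L$. Some $F$ therefore satisfies $Z\le2N^2/m^4$ for all pairs, as required. ∎
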